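\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rk}{\operatorname{rank}}

\begin{document}

\title{Balanced Structural Similarity: Near-Optimal Anomaly Detection Without Geometric Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We reweight the observations in kernelized low-rank representation until no column of the representation is short. The resulting similarity adapts to all low-dimensional structures in the data at once and yields a new anomaly score. Let $n$ nominal observations in $\R^D$ have any distribution within distance $\tau$ of the images of $K$ maps of smoothness $\beta$ on $[0,1]^d$. No condition is placed on reach, injectivity, intersection angles or density. For $D\ge\log n$, the score detects random displacements of size $\tau+(K/n)^{\beta/d}$, up to logarithmic factors, and we prove that this is minimax optimal. For analytic maps the rate is exponential. The detector controls false alarms exactly, runs in polynomial time, and does not use $d$, $\beta$, $K$ or $\tau$. For noisy unions of arbitrary subspaces, it needs a number of samples polynomial in their number and dimension. We also show that, for every point set in general position, structural neighbors rarely lie on different algebraic manifolds.
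\end{abstract}

\section{Introduction}

A similarity between observations is useful for learning when it reflects the structure that generated them. Euclidean distance does so only after that structure has been covered by samples. On a $d$-dimensional manifold, $n$ observations are about $n^{-1/d}$ apart. A nearest neighbor anomaly detector \cite{ZS} cannot notice a much smaller displacement, however smooth the manifold is.

Wang, Saligrama and Casta\~n\'on \cite{WSC} proposed to replace dense sampling by structure. They kernelized the low-rank representation of Liu et al.\ \cite{LLY}, compared observations by the angle between their representations, and used this similarity to build graphs and detect anomalies. Their guarantees assume that the manifolds span independent subspaces of feature space, which fails whenever two manifolds meet. Their analysis of anomaly detection covers false alarms only. It has thus remained unclear how small an anomaly can be found from structure alone, and what must be assumed about the structure.

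We show that smoothness is the only assumption needed. Suppose that nominal data lie within $\tau$ of the images of $K$ maps $[0,1]^d\to\R^D$ with bounded H\"older-$\beta$ seminorm. The maps may fold, cross, touch or lose rank, and the distribution is arbitrary. An anomaly is an arbitrary point plus an isotropic Gaussian displacement of root mean square length $\rho$. For $D\ge\log n$, one polynomial-time detector finds such anomalies once
\begin{equation}\label{headline}
\rho\ \ge\ \bigl(\tau+(K/n)^{\beta/d}\bigr)\,\mathrm{polylog}(n),
\end{equation}
simultaneously for all $d$, $\beta$, $K$ and $\tau$. No detector can improve on this by more than the logarithmic factor. For analytic maps the same detector achieves $\exp(-(n/K)^{1/d}/\mathrm{polylog}(n))$ in place of $(K/n)^{\beta/d}$.

The rate $n^{-\beta/d}$ is familiar from manifold estimation. Aamari and Levrard \cite{AL} attain it by nonconvex local fits of known dimension and order, for a manifold of positive reach with a density bounded below. Aamari and Berenfeld \cite{AB} allow unions of immersed manifolds at second-order smoothness. Fefferman, Mitter and Narayanan \cite{FMN} allow arbitrary distributions, but require a reach bound and exponential time. Kernel residuals \cite{Hof,DRT} and empirical moment matrices \cite{PPL,GMSS} are efficient to compute. Their theory concerns consistency, rates under spectral conditions, or algebraic supports. To our knowledge, no efficient detector was known to attain (\ref{headline}) without geometric and density conditions. Guarantees for graphs on intersecting manifolds have likewise relied on conditions on angles and densities \cite{GHL,CLN}.

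Our approach changes the representation of \cite{WSC} in one respect. The observations are weighted so that none has a short representation. The normalized representations then cannot concentrate near any low-dimensional subspace. The features of a low-complexity set span such a subspace, so the similarity around a typical observation must decay before it reaches that set. On the other hand, a polynomial cannot vary rapidly near a randomly displaced point. The distance over which the representation stays nearly constant therefore separates nominal points from anomalies. No manifold is ever fitted.

The weighting is the radial isotropic position of Tyler and Forster \cite{Tyl,For}. Hardt and Moitra \cite{HM} used it to certify that no subspace contains too many points, and Bhaskara et al.\ \cite{BCPV} applied tensor powers to that recovery problem. The low rank of polynomial features on varieties is used in \cite{OWNB,AP}. The slow variation of polynomials at Gaussian points is due to Kane \cite{Kane} and Kelley and Meka \cite{KM}. The main new step is Theorem~\ref{distance}, which converts isotropy in feature space into a bound on Euclidean distance in observation space. That bound is linear in the distance and has no condition number.

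Two limits should be noted. Our anomalies have a random component, so we do not claim to reject every point that is far from the manifolds. Also, for fixed $D$ our bound exceeds (\ref{headline}) by a factor of at most $n^{(\beta+1)/D}$, and we do not determine the optimal exponent in that case.

\section{Balanced Similarity and Neighborhoods}

\subsection{Balanced Low-Rank Transformation}

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or array, and $c,C$ are positive constants, absolute unless stated otherwise.

Consider observations $x_1,\dots,x_n\in\R^m$ and a degree $k\ge1$. Put $N_j=\binom{m+j}{j}$ and assume $N:=N_k\le n$. Let $\phi(x)\in\R^N$ list the monomials of degree at most $k$. We assume \emph{general position}: any $N$ of the vectors $\phi(x_i)$ are linearly independent. This holds almost surely for samples from a density.

Given weights $\omega_i>0$, let $\Phi$ have columns $\sqrt{\omega_i}\,\phi(x_i)$. Kernelized low-rank representation minimizes $\frac12\|\Phi-\Phi Z\|^2+\lambda\|Z\|_*$. As $\lambda\downarrow0$, its closed-form solution \cite{WSC} tends to the orthogonal projection
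\[
Z=\Phi^T(\Phi\Phi^T)^{-1}\Phi .
\]
This depends only on the row space of $\Phi$, so the features of the kernel $(1+x^Ty)^k$ give the same matrix. Any point $x$ is represented by the shortest solution of $\Phi z=\phi(x)$,
\[
z(x)=\Phi^T(\Phi\Phi^T)^{-1}\phi(x).
\]
This is a polynomial map of degree $k$ that never vanishes. The columns of $Z$ are $z_i=\sqrt{\omega_i}\,z(x_i)$. With $u_i=z_i/\|z_i\|$, the structural similarity of \cite{WSC} is $w_{ij}=u_i^Tu_j$. Since $Z$ is a projection,
\[
z_i^Tz_j=Z_{ij},\qquad \sum_iZ_{ii}=\sum_{i,j}Z_{ij}^2=N .
\]

Call the weights \emph{balanced} if $Z_{ii}\ge N/(2n)$ for every $i$. In that case
\begin{equation}\label{frame}
\sum_iu_iu_i^T\preceq\frac{2n}{N}\sum_iz_iz_i^T=\frac{2n}{N}Z\preceq\frac{2n}{N}I .
\end{equation}
The existence of such weights is classical \cite{For}. The following procedure finds them.

\begin{thm}\label{balance}
Start from unit weights, with feature matrix $\Phi_0$. While some $Z_{ii}<N/(2n)$, double $\omega_i$. This procedure stops after at most
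\[
\frac{6n}{N}\log\frac{\det(\Phi_0\Phi_0^T)}{\Delta^2}
\]
steps, where $\Delta$ is the least absolute value of an $N\times N$ minor of $\Phi_0$.
\end{thm}

\begin{proof}
Let $V=\log\det(\Phi\Phi^T)-\frac Nn\sum_i\log\omega_i$. Doubling $\omega_i$ multiplies the determinant by $1+Z_{ii}$. Each step therefore lowers $V$ by at least $(\log2-\frac12)N/n>N/(6n)$. Keeping only the $N$ columns with the largest weights shows that $\det(\Phi\Phi^T)\ge\Delta^2(\prod_i\omega_i)^{N/n}$. Hence $V\ge\log\Delta^2$ throughout.
\end{proof}

The number of steps is polynomial in the bit length of the data. Alternatively, for observations in general position, the algorithm of Dadush and Ramachandran \cite[Thm.~2.4]{DR} brings every $Z_{ii}$ within $N/(2n)$ of $N/n$ using $\mathrm{poly}(n)$ arithmetic operations, regardless of conditioning. From now on, any balanced weights may be used.

\subsection{Structural Neighborhoods}

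Choose an index $I$ uniformly. Then choose its \emph{structural neighbor} $J$ according to
\[
\Pr(J=j\mid I=i)=Z_{ij}^2/Z_{ii}=w_{ij}^2Z_{jj}.
\]
This is one step of the random walk on the graph with edge weights $Z_{ij}^2$, and $\Pr(J=I)=N/n$. Structural neighbors turn out to be close under every feature map of lower degree, including one designed with full knowledge of the manifolds.

\begin{thm}\label{neighbors}
Let $\psi$ be a vector-valued polynomial map of degree at most $\ell$ that vanishes at no observation. Let $\theta_{ij}$ be the angle between $\psi(x_i)$ and $\psi(x_j)$. Then
\[
\E\sin^2\theta_{IJ}\le\frac{2\ell m}{m+k+1}.
\]
If $k$ is the largest degree with $N_k\le n/2$, the right side is at most $2e\ell(2/n)^{1/m}$.
\end{thm}

\begin{proof}
Put $v_i=z_i\otimes\psi(x_i)/\|\psi(x_i)\|$. Each $v_i$ is a multiple of the value at $x_i$ of the map $z\otimes\psi$, which has degree at most $k+\ell$. The Gram matrix of the $v_i$ thus has rank at most $N_{k+\ell}$, and its trace is $N$. Cauchy--Schwarz applied to its eigenvalues, as in Welch's bound \cite{Wel}, gives
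\[
\sum_{i,j}Z_{ij}^2\cos^2\theta_{ij}\ge N^2/N_{k+\ell}.
\]
Subtract this from $\sum Z_{ij}^2=N$ and use balance:
\[
\E\sin^2\theta_{IJ}\le\frac2N\sum_{i,j}Z_{ij}^2\sin^2\theta_{ij}\le2\Bigl(1-\frac{N_k}{N_{k+\ell}}\Bigr).
\]
The first claim follows from $N_j/N_{j+1}=1-m/(m+j+1)$. The second follows from $n/2<N_{k+1}\le(e(m+k+1)/m)^m$.
\end{proof}

Now let $f_1,\dots,f_K$, with $K\ge2$, be polynomial maps whose degrees sum to at most $\ell$. Regard $f_a=0$ as the exact or approximate equations of the $a$th manifold. Give $x_i$ the \emph{label} $a$ if
\[
2\sqrt K\,\|f_a(x_i)\|<\|f_b(x_i)\|\quad\text{for all }b\ne a .
\]
An observation is unlabeled only when its two smallest residuals are comparable.

\begin{cor}\label{cross}
The probability that $x_I$ and $x_J$ carry two different labels is at most $6\ell m/(m+k+1)$.
\end{cor}

\begin{proof}
Let $\psi=(\psi_1,\dots,\psi_K)$ with $\psi_a=\bigotimes_{b\ne a}f_b$. At a point labeled $a$, we have $\psi_a\neq0$ and $\|\psi_b\|/\|\psi_a\|=\|f_a\|/\|f_b\|$. So $\psi$ makes an angle of at most $\arctan\frac12$ with the $a$th coordinate block. For differently labeled points it follows that $\sin\theta_{ij}\ge\cos(2\arctan\frac12)=\frac35$. Append a constant coordinate to $\psi$, apply Theorem~\ref{neighbors}, and let the constant tend to zero.
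\end{proof}

The bound is informative in low ambient dimension, where $k$ can far exceed $\ell m$. It does not involve independence, angles, separation or sampling density.

The order $n^{-1/m}$ in Theorem~\ref{neighbors} is optimal. On the grid $\{1,\dots,s\}^m$, take any neighbor rule with $\Pr(J\ne I)\ge\frac12$, and consider the $ms$ maps $\psi(x)=(1,x^{(a)}-t)$ with $a\le m$ and $t\in\{1,\dots,s\}$. Whenever $J\neq I$, one of them has $\sin^2\theta_{IJ}\ge\frac12$. Hence one of them has $\E\sin^2\theta_{IJ}\ge1/(4ms)$. This persists, up to a constant, under small perturbations of the grid. Graphs with crossing bounds of this order are known from reweighting and polynomial partitioning \cite{CW,KMS}. Here one is read directly from $Z$.

\subsection{Structural Radius of Test Observations}

Let $F\not\equiv0$ be a vector-valued polynomial map on $\R^m$ of degree at most $k$. Write $\nabla^jF$ for the array of all its ordered partial derivatives of order $j$. Define
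\[
r_F(x)=\sup\{t\ge0:\ t^j\|\nabla^jF(x)\|\le\|F(x)\|,\ 1\le j\le k\}.
\]
This is a variant of the reciprocal of Smale's $\gamma$ \cite{Sma}. We call $r_z(x)$ the \emph{structural radius} of $x$. By Taylor's formula, if $\|y-x\|\le r_z(x)/2$, then
\begin{equation}\label{taylor}
\|z(y)-z(x)\|\le(\sqrt e-1)\|z(x)\| .
\end{equation}
Since $(\sqrt e-1)^2<\frac12$, every such $y$ has squared similarity at least $\frac12$ with $x$.

For a nonempty set $W$ in any Euclidean space, let $\rk_k(W)$ be the dimension of the space of restrictions to $W$ of polynomials of degree at most $k$. For $W\subset\R^m$, this is the dimension of the span of $\phi(W)$. The rank is subadditive under unions, is unchanged by taking closures, and does not increase under linear maps.

\begin{thm}\label{distance}
For every nonempty $W\subset\R^m$,
\[
\frac1n\,\#\{i:\ r_z(x_i)>2\dist(x_i,W)\}\le\frac{4\rk_k(W)}{N}.
\]
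\end{thm}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto the span of $z(W)$. Its rank is at most $\rk_k(W)$. If $i$ is counted on the left, some $y\in W$ lies within $r_z(x_i)/2$ of $x_i$. By (\ref{taylor}), $u_i$ is within $\sqrt e-1$ of the range of $\Pi$, so $\|\Pi u_i\|^2\ge\frac12$. By (\ref{frame}),
\[
\sum_i\|\Pi u_i\|^2\le\frac{2n}{N}\rk_k(W),
\]
and the claim follows.
\end{proof}

Thus a single function $r_z$, computed without reference to $W$, bounds from below the distance of most observations to every set of low rank. Balance is what makes this a statement about most observations. Without it, the argument bounds only the sum of $Z_{ii}$ over the exceptions, and that sum can be tiny even when the exceptions include nearly all the data.

In the other direction, the radius is large at a randomly displaced point, whatever the polynomial map is. Kelley and Meka \cite[Lemma~1.6]{KM} give such a bound with cubic dependence on $k$. We adapt their argument, and the rotation argument of \cite{Kane}, to obtain nearly linear dependence.

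\begin{lem}\label{gauss}
Let $G$ be standard Gaussian in $\R^m$. For every $F$ as above, $y\in\R^m$, $\sigma>0$ and $t\ge e^2$,
\[
\Pr\bigl(r_F(y+\sigma G)\le\sigma/t\bigr)\le Ck\log(2k)\,\frac{\log t}{t}.
\]
\end{lem}

\begin{proof}
By translation and scaling, take $y=0$ and $\sigma=1$. Fix $s\in[\frac12,1)$, and let $G'$ be an independent copy of $G$.

First let $f\not\equiv0$ be a scalar polynomial of degree at most $k$, and put $p(\theta)=f(G\cos\theta+G'\sin\theta)$. Almost surely $p(\theta)=e^{-ik\theta}Q(e^{i\theta})$, where $Q\not\equiv0$ has at most $2k$ roots $\zeta_l$. Therefore
\[
|p'/p|\le k+\sum_l|e^{i\theta}-\zeta_l|^{-1}.
\]
We have $|e^{i\theta}-\zeta|\ge|\sin(\theta-\arg\zeta)|$, and the average of $|\sin\theta|^{-s}$ is at most $1/(1-s)$. By subadditivity of $x\mapsto x^s$, the average of $|p'/p|^s$ over $\theta$ is at most $3k/(1-s)$. The law of $p'(\theta)/p(\theta)$ does not depend on $\theta$, so
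\begin{equation}\label{scalar}
\E\Bigl|\frac{\nabla f(G)^TG'}{f(G)}\Bigr|^s\le\frac{3k}{1-s}.
\end{equation}

Next let $H\not\equiv0$ be vector-valued of degree at most $k$. Apply (\ref{scalar}) to $f=g^TH$, with $g$ an independent standard Gaussian vector. Condition on $G$, and put $A=\nabla H(G)$ and $\xi=g^TAG'$. Then $\E\xi^2=\|A\|^2$ and $\E\xi^4\le9\|A\|^4$. By the Paley--Zygmund inequality, $|\xi|\ge\|A\|/2$ with probability at least $1/16$. Also $|g^TH(G)|>3\|H(G)\|$ with probability less than $1/32$. The ratio in (\ref{scalar}) is therefore at least $\|A\|/(6\|H(G)\|)$ with conditional probability at least $1/32$. Hence
\begin{equation}\label{vector}
\E\Bigl(\frac{\|\nabla H(G)\|}{\|H(G)\|}\Bigr)^s\le\frac{576\,k}{1-s}.
\end{equation}

A constant $F$ has infinite radius. Otherwise, for $1\le j\le\deg F$, let $R_j=\|\nabla^jF(G)\|/\|\nabla^{j-1}F(G)\|$. By the inequality of arithmetic and geometric means,
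\[
r_F(G)^{-s}=\max_j(R_1\cdots R_j)^{s/j}\le\sum_j\frac{R_j^s}{j}.
\]
Applying (\ref{vector}) with $H=\nabla^{j-1}F$ gives
\[
\E\,r_F(G)^{-s}\le576\,k(1+\log k)/(1-s).
\]
Markov's inequality with $s=1-1/\log t$ completes the proof.
\end{proof}

\section{Manifold Anomaly Detection}

We are given $2n$ independent observations from a nominal distribution $P$ on $\R^D$, with $n\ge3$, and a false alarm level $\alpha\in(0,1)$. Split the observations into sets $S_1$ and $S_2$ of size $n$. The detector has integer parameters $m\le D$ and $k$, and $N=\binom{m+k}{k}$ as before.

\begin{enumerate}
\item Let $T$ be $\sqrt{D/m}$ times a uniformly random $m\times D$ matrix with orthonormal rows.
\item Compute a balanced representation $z$ of the points $Tx$, $x\in S_1$.
\item Draw an $L\times n$ standard Gaussian matrix $\Gamma$, with $L=\lceil40\log n\rceil$. Put $F=\Gamma z$, and define the score $r(x)=r_F(Tx)$.
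\item Declare $x$ anomalous if $p(x)\le\alpha$, where
\[
p(x)=\frac{1+\#\{x'\in S_2:\ r(x')\ge r(x)\}}{n+1}.
\]
\end{enumerate}

Step 3 reduces the number of fitted coefficients from order $N^2$ to order $N\log n$, which makes the sample size nearly linear in $N$. Step 4 is the split p-value of \cite{WSC} in its conformal form \cite{VGS}. The derivatives of $F$ involve at most $N$ distinct multi-indices. Training and testing therefore take $\mathrm{poly}(n,D)$ operations, with an absolute exponent.

We assume that $P$ has a density, so that general position holds. For other $P$, add independent uniform noise from an arbitrarily small ball to every observation, including the test point. This increases $\epsilon$ below by the radius of the ball and changes nothing else.

\begin{thm}\label{main}
Suppose that $N\log^2n\le c\alpha n$.

(i) For every $P$, the false alarm probability is at most $\alpha$.

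(ii) Suppose that $W\subset\R^D$ and $\epsilon>0$ satisfy
\[
\rk_k(W)\le\frac{\alpha N}{80},\qquad P\{x:\dist(x,W)>\epsilon\}\le\frac\alpha2 .
\]
Then, with probability at least $1-5/n$, the trained detector has the following property. For every $y\in\R^D$, every $\delta\in(0,1)$ and every
\begin{equation}\label{rho}
\rho\ge C\epsilon\sqrt{m+\log n}\;\frac k\delta\log^2\frac{2k}{\delta},
\end{equation}
it declares $y+\rho G/\sqrt D$ anomalous with probability at least $1-\delta$, where $G$ is standard Gaussian in $\R^D$.
\end{thm}

\begin{proof}
Part (i) holds because, given $S_1$, $T$ and $\Gamma$, the score of a nominal test point is exchangeable with the scores of $S_2$.

For (ii), we may take $W$ closed. For small $c$, the hypothesis makes $\alpha n/\log^2n$ as large as we wish. Each of the next five steps fails with probability at most $1/n$.

\emph{Projection.} For a fixed vector $v\neq0$ and $\kappa>1$,
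\[
\Pr(\|Tv\|^2\ge\kappa\|v\|^2)\le e^{m(1-\kappa+\log\kappa)/2}
\]
by \cite[Lemma~2.2]{DG}. For $\kappa=4+24(\log n)/m$, this is at most $e^{-m\kappa/8}\le n^{-3}$. Put $\epsilon'=\epsilon\sqrt\kappa$. Each fixed $x$ within $\epsilon$ of $W$ then has $\dist(Tx,TW)\le\epsilon'$, except with probability $n^{-3}$. By Fubini's theorem and Markov's inequality, we may condition on a matrix $T$ for which
\[
P\{x:\dist(Tx,TW)>\epsilon'\}\le\alpha/2+n^{-2}\le0.51\alpha .
\]

\emph{Training radii.} By Chernoff's bound, at most $0.55\alpha n$ points $x\in S_1$ have $\dist(Tx,TW)>\epsilon'$. Since $\rk_k(TW)\le\alpha N/80$, Theorem~\ref{distance} excludes at most $0.05\alpha n$ further points. So at most $0.6\alpha n$ points of $S_1$ have $r_z(Tx)>2\epsilon'$.

\emph{Compression.} For a fixed matrix $A\neq0$, the ratio $\|\Gamma A\|^2/\|A\|^2$ is a convex combination of $\chi^2_L$ variables. By Jensen's inequality it obeys their Chernoff bounds. It falls below $L/2$, or exceeds $2L$, with probability at most $e^{-L/11}$ each. There are at most $n(k+1)\le n^2$ bounds to impose, so for all $x\in S_1$ and $1\le j\le k$,
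\begin{align*}
\|F(Tx)\|^2&\le2L\|z(Tx)\|^2,\\
\|\nabla^jF(Tx)\|^2&\ge\tfrac L2\|\nabla^jz(Tx)\|^2 .
\end{align*}
It follows that $r(x)\le2r_z(Tx)$ on $S_1$. At most $0.6\alpha n$ points of $S_1$ thus have $r(x)>4\epsilon'$.

\emph{Generalization.} For each polynomial map $H:\R^m\to\R^L$ of degree at most $k$, let $E_H$ be the set of $x$ such that
\[
(4\epsilon')^{2j}\|\nabla^jH(Tx)\|^2<\|H(Tx)\|^2,\quad1\le j\le k .
\]
Then $E_F=\{r>4\epsilon'\}$. On any $2n$ points, membership in $E_H$ is determined by the signs of $2nk$ quadratic polynomials in the $LN\le n$ coefficients of $H$. Warren's bound \cite[Cor.~2.1]{GJ} states that $M$ polynomials of degree at most $q$ in $v\le M$ variables have at most $(8eqM/v)^v$ sign patterns. The sets $E_H$ therefore cut out at most $\mathcal N=\exp(CN\log^2n)$ subsets of the $2n$ points.

Let $P_n$ be the empirical law of $S_1$. The relative Vapnik--Chervonenkis inequality \cite{AST} states that, except with probability $4\mathcal Ne^{-n\eta^2/4}$,
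\[
P(E_H)-P_n(E_H)\le\eta\sqrt{P(E_H)}\quad\text{for all }H .
\]
Take $\eta=\sqrt\alpha/10$. For small $c$, the failure probability is at most $1/n$. Since $P_n(E_F)\le0.6\alpha$, we obtain $P(E_F)\le0.7\alpha$.

\emph{Calibration.} The set $S_2$ is independent of $T$ and $F$. By Chernoff's bound, at most $0.8\alpha n$ of its points lie in $E_F$. Every $x\in E_F$ then has $p(x)\le(1+0.8\alpha n)/(n+1)\le\alpha$.

On these five events, the detector accepts $x$ only if $r_F(Tx)\le4\epsilon'$. The point $T(y+\rho G/\sqrt D)$ is Gaussian with mean $Ty$ and covariance $(\rho^2/m)I$, and $F\not\equiv0$ almost surely. Apply Lemma~\ref{gauss} with
\[
t=\frac{\rho}{4\epsilon'\sqrt m}\ge\frac{\rho}{20\,\epsilon\sqrt{m+\log n}} .
\]
Under (\ref{rho}), with $C$ large, the resulting bound is at most $\delta$.
\end{proof}

The detector never sees $W$, so the guarantee holds for the best admissible choice of $W$ and $\epsilon$. A fraction $\alpha/2$ of the nominal distribution may be unstructured. The center $y$ may even be chosen after inspecting the trained detector.

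The proof also gives a test of the manifold hypothesis. Take $\alpha=\frac12$ and $\delta=\frac14$. Under the hypothesis of (ii), with high probability at most $0.4n$ scores in $S_2$ exceed $4\epsilon'$. Suppose instead that $P$ is any distribution convolved with $N(0,\rho^2I/D)$, where $\rho$ satisfies (\ref{rho}). Then each score exceeds $4\epsilon'$ with probability at least $\frac34$. The median score distinguishes the two cases in polynomial time. This alternative is narrower than the one in \cite{FMN}, which includes every distribution far from the class of manifolds.

\section{Optimality Results}

We say that a detector has \emph{resolution} $\rho_0$ on a family of distributions if two conditions hold for each member. Its false alarm probability is at most $\alpha$. With probability at least $1-5/n$, it misses $y+\rho G/\sqrt D$ with probability at most $\delta$, for all $y$ and all $\rho\ge\rho_0$.

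\subsection{Smooth and Analytic Manifolds}

Let $\mathcal P_\beta(K,\tau)$ consist of all distributions that give mass at least $1-\alpha/2$ to the closed $\tau$-neighborhood of
\[
g_1([0,1]^d)\cup\dots\cup g_K([0,1]^d)
\]
for some maps $g_a:[0,1]^d\to\R^D$ of the following kind. Each partial derivative of order $j=\lceil\beta\rceil-1$ is H\"older continuous with exponent $\beta-j$ and constant $1$. Define $\mathcal P_{\rm an}(K,\tau)$ in the same way, with maps that extend holomorphically to the polydisc of radius $2$ about the origin and have norm at most $1$ there. In this subsection, constants may depend on $d,\beta,\alpha,\delta$, but not on $D,K,\tau,n$.

Run the detector with $m=\min(D,\lceil\log n\rceil)$ and the largest $k$ allowed by Theorem~\ref{main}. Use added noise of radius $e^{-n}$. These choices depend only on $n$, $D$ and $\alpha$.

\begin{thm}\label{rates}
Put $B=n^{1/m}\log^4n$ and $h=(n/K)^{1/d}/B$, and suppose that $h\ge C$. The detector has resolution
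\begin{align*}
&CB\,(\tau+h^{-\beta})&&\text{on }\mathcal P_\beta(K,\tau),\\
&CB\,(\tau+e^{-ch})&&\text{on }\mathcal P_{\rm an}(K,\tau).
\end{align*}
If $D\ge\log n$, then $B\le e\log^4n$.
\end{thm}

\begin{proof}
Since $N_{k+1}\le(m+1)N_k$, maximality of $k$ gives $N\ge cn/\log^3n$. Since $(1+k/m)^m\le N\le n$, we have $k\le mn^{1/m}$. The factor multiplying $\epsilon$ in (\ref{rho}) is therefore at most $CB$.

Call the image of a polynomial map $\R^d\to\R^D$ of degree at most $q$ a \emph{patch} of degree $q$, where $q\geq1$. Composing a polynomial of degree $k$ with this map gives a polynomial of degree at most $kq$ in $d$ variables. A union $W$ of $M$ such patches thus has
\[
\rk_k(W)\le M\binom{d+kq}{d}\le M(2kq)^d .
\]
By the bounds on $N$ and $k$, there is a constant $c_1$ such that $\rk_k(W)\le\alpha N/80$ whenever
\begin{equation}\label{budget}
Mq^d\le K(c_1h)^d .
\end{equation}

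For $\mathcal P_\beta$, take $q=\lceil\beta\rceil$ and $s=\lfloor c_1h/q\rfloor$. Divide $[0,1]^d$ into $s^d$ equal cubes. On each cube, replace each $g_a$ by its Taylor polynomial of degree $q-1$. This gives $M=Ks^d$ patches satisfying (\ref{budget}), with error at most $Cs^{-\beta}$.

For $\mathcal P_{\rm an}$, take $M=K$ and truncate the Taylor series of each $g_a$ at the origin at degree $q=\lfloor c_1h\rfloor$. By Cauchy's estimates, the error on $[0,1]^d$ is at most $\sum_{j>q}(j+1)^d2^{-j}\le Ce^{-q/2}$.

In either case, apply Theorem~\ref{main} with $\epsilon$ equal to the sum of $\tau$, $e^{-n}$ and the approximation error.
\end{proof}

This proves (\ref{headline}). For comparison, let $P$ be uniform on a $d$-sphere. After multiplication by $n^{1/d}$, the distance to the $j$th nearest observation, for fixed $j$, has a continuous limit law. A displacement of size $o(n^{-1/d})$ does not change that limit. The power of the nearest neighbor p-value against such displacements therefore tends to $\alpha$.

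\subsection{Sparsely Sampled Unions of Subspaces}

When $d$ is large, Euclidean neighborhoods require exponentially many samples. Theorem~\ref{main} applies with polynomially many.

\begin{cor}\label{subspaces}
Fix $\eta\in(0,1]$. Put $\Lambda=80K/\alpha$ and $b=d+\lceil\eta^{-1}\log\Lambda\rceil$, and set
\[
m=\lceil b^{1+\eta}\rceil,\qquad k=\Bigl\lceil\frac{\log\Lambda}{\eta\log b}\Bigr\rceil .
\]
Suppose that $D\ge m$. Consider all densities that give mass at least $1-\alpha/2$ to the $\tau$-neighborhood of some union of $K$ affine subspaces of dimension at most $d$. With $n=\mathrm{poly}(d,K,1/\alpha)$, the detector has resolution
\[
C\tau\sqrt m\,(k/\delta)\log^2(2k/\delta)
\]
on this family. The degree of the polynomial depends only on $\eta$.
\end{cor}

\begin{proof}
The union has rank at most $K\binom{d+k}{k}$. Since $d+k\le b$,
\[
\frac{N}{\binom{d+k}{k}}=\prod_{j=1}^k\frac{m+j}{d+j}\ge b^{\eta k}\ge\Lambda .
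\]
So the rank condition of Theorem~\ref{main} holds. Also $m\le b^2$, which gives $N\le2m^k\le2b^2\Lambda^{2/\eta}$. The least $n\geq3$ with $N\log^2n\le c\alpha n$ is thus polynomial in $d$, $K$ and $1/\alpha$, and it satisfies $\log n\le Cb\le Cm$. Apply Theorem~\ref{main} with $\epsilon=\tau$.
\end{proof}

Here the subspaces may span $\R^D$, intersect, or nearly coincide. The running time is polynomial in $d$, $K$ and $D$, and the resolution is linear in the noise level.

\subsection{Lower Bounds}

The following bound applies to all detectors, including randomized ones with unlimited computation.

\begin{thm}\label{lower}
Suppose that a family contains the uniform distribution on every list of $100n$ points in the ball of radius $\epsilon$ about $0\in\R^D$. Consider a detector that uses $2n$ observations and has false alarm probability at most $\alpha$ on this family. For each $\rho\le\epsilon/20$, there is a member $P$ for which $X+\rho G/\sqrt D$, with $X\sim P$, is detected with probability at most $\alpha+\frac16$.

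Consequently, if $\alpha,\delta\le\frac14$ and $n\ge\max(K,100)$, the resolution of every detector is at least
\begin{align*}
&c\bigl(\tau+(K/n)^{\beta/d}\bigr)&&\text{on }\mathcal P_\beta(K,\tau),\\
&c\bigl(\tau+e^{-C(n/K)^{1/d}}\bigr)&&\text{on }\mathcal P_{\rm an}(K,\tau),
\end{align*}
with constants depending only on $d$ and $\beta$.
\end{thm}

\begin{proof}
Let $\nu$ be the law of $(\epsilon/5)\sqrt{U/D}\,G'$, where $U$ is uniform on $[0,1]$ and $G'$ is an independent standard Gaussian vector. By Markov's inequality, $\nu$ has mass at most $1/50$ outside the ball. Adding $\rho G/\sqrt D$ amounts to shifting $U$ by $25\rho^2/\epsilon^2\le1/16$. It therefore changes $\nu$ by at most $1/16$ in total variation.

Draw $100n$ independent points from $\nu$ conditioned on the ball, and let $P$ be uniform on them. Except with probability $1/50$, the index of the test point differs from all $2n$ training indices. The test point is then a fresh draw from the conditioned law. Averaged over $P$, the joint law of the training data and $X$ is thus within $2/50$ of a product law with last factor $\nu$. Displacing $X$ changes the average rejection probability by at most $4/50+1/16<1/6$. This proves the first claim.

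It remains to find admissible values of $\epsilon$. Both families allow $\epsilon=\tau$, by taking $g_a=0$. Next put $s=\lceil(100n/K)^{1/d}\rceil$, and assign at most $s^d$ of the listed points $\xi_j$ to each map.

For $\mathcal P_\beta$, fix a smooth function $\chi$ supported inside $(-\frac12,\frac12)^d$ with $\chi(0)=1$. Let $v_j$ be the centers of the $s^d$ equal subcubes of $[0,1]^d$. The map
\[
g(v)=\sum_j\xi_j\,\chi(s(v-v_j))
\]
passes through the assigned points and has H\"older constant at most $Cs^\beta\epsilon$. So $\epsilon=cs^{-\beta}$ is admissible.

For $\mathcal P_{\rm an}$, use tensor Lagrange interpolation on the grid $\{0,1/s,\dots,(s-1)/s\}^d$. On the disc of radius $2$, the absolute values of the univariate Lagrange polynomials sum to at most
\[
\sum_{j=0}^{s-1}\frac{(3s)^{s-1}}{j!\,(s-1-j)!}=\frac{(6s)^{s-1}}{(s-1)!}\le(6e)^s .
\]
So $\epsilon=(6e)^{-ds}$ is admissible.

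Finally, a resolution of at most $\epsilon/20$ would give detection probability at least $(1-5/n)(1-\delta)>\alpha+\frac16$, contradicting the first claim.
\end{proof}

For $D\ge\log n$, Theorems~\ref{rates} and~\ref{lower} agree up to logarithmic factors in the sample size and the resolution. In particular, apart from such factors, resolution $\rho\gg\tau$ takes $K\rho^{-d/\beta}$ observations for smooth maps and $K\log^d(1/\rho)$ observations for analytic maps. One detector attains both.

\begin{thebibliography}{99}
\bibitem{ZS} M. Zhao and V. Saligrama, ``Anomaly detection with score functions based on nearest neighbor graphs,'' \emph{NIPS}, 2009.
\bibitem{WSC} J. Wang, V. Saligrama and D. A. Casta\~n\'on, ``Structural similarity and distance in learning,'' arXiv preprint, October 2011.
\bibitem{LLY} G. Liu, Z. Lin and Y. Yu, ``Robust subspace segmentation by low-rank representation,'' \emph{ICML}, 2010.
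\bibitem{AL} E. Aamari and C. Levrard, ``Nonasymptotic rates for manifold, tangent space and curvature estimation,'' \emph{Ann. Statist.}, 2019.
\bibitem{AB} E. Aamari and C. Berenfeld, ``A theory of stratification learning,'' arXiv preprint, 2024.
\bibitem{FMN} C. Fefferman, S. Mitter and H. Narayanan, ``Testing the manifold hypothesis,'' \emph{J. Amer. Math. Soc.}, 2016.
\bibitem{Hof} H. Hoffmann, ``Kernel PCA for novelty detection,'' \emph{Pattern Recognition}, 2007.
\bibitem{DRT} E. De Vito, L. Rosasco and A. Toigo, ``Learning sets with separating kernels,'' \emph{Appl. Comput. Harmon. Anal.}, 2014.
\bibitem{PPL} E. Pauwels, M. Putinar and J.-B. Lasserre, ``Data analysis from empirical moments and the Christoffel function,'' arXiv:1810.08480.
\bibitem{GMSS} A. Gonz\'alez-Sanz, G. Mordant, \'A. Samperio and B. Sen, ``Estimation of algebraic sets: Extending PCA beyond linearity,'' arXiv:2508.01976.
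\bibitem{GHL} N. Garc\'ia Trillos, P. He and C. Li, ``Large sample spectral analysis of graph-based multi-manifold clustering,'' arXiv:2107.13610.
\bibitem{CLN} H. Chen, A. Little and A. Narayan, ``Robust multi-manifold clustering via simplex paths,'' arXiv:2507.10710.
\bibitem{Tyl} D. E. Tyler, ``A distribution-free M-estimator of multivariate scatter,'' \emph{Ann. Statist.}, 1987.
\bibitem{For} J. Forster, ``A linear lower bound on the unbounded error probabilistic communication complexity,'' \emph{J. Comput. System Sci.}, 2002.
\bibitem{HM} M. Hardt and A. Moitra, ``Algorithms and hardness for robust subspace recovery,'' \emph{COLT}, 2013.
\bibitem{BCPV} A. Bhaskara, A. Chen, A. Perreault and A. Vijayaraghavan, ``Smoothed analysis in unsupervised learning via decoupling,'' \emph{FOCS}, 2019.
\bibitem{OWNB} G. Ongie, R. Willett, R. Nowak and L. Balzano, ``Algebraic variety models for high-rank matrix completion,'' \emph{ICML}, 2017.
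\bibitem{AP} J. M. Altschuler and P. A. Parrilo, ``Kernel approximation on algebraic varieties,'' arXiv:2106.02755.
\bibitem{Kane} D. M. Kane, ``The correct exponent for the Gotsman--Linial conjecture,'' \emph{CCC}, 2013.
\bibitem{KM} Z. Kelley and R. Meka, ``Random restrictions and PRGs for PTFs in Gaussian space,'' arXiv:2103.14134.
\bibitem{DR} D. Dadush and A. Ramachandran, ``Strongly polynomial frame scaling to high precision,'' arXiv:2402.04799.
\bibitem{Wel} L. R. Welch, ``Lower bounds on the maximum cross correlation of signals,'' \emph{IEEE Trans. Inform. Theory}, 1974.
\bibitem{CW} B. Chazelle and E. Welzl, ``Quasi-optimal range searching in spaces of finite VC-dimension,'' \emph{Discrete Comput. Geom.}, 1989.
\bibitem{KMS} H. Kaplan, J. Matou\v{s}ek and M. Sharir, ``Simple proofs of classical theorems in discrete geometry via the Guth--Katz polynomial partitioning technique,'' arXiv:1102.5391.
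\bibitem{Sma} S. Smale, ``Newton's method estimates from data at one point,'' in \emph{The Merging of Disciplines}, Springer, 1986.
\bibitem{VGS} V. Vovk, A. Gammerman and G. Shafer, \emph{Algorithmic Learning in a Random World}, Springer, 2005.
\bibitem{DG} S. Dasgupta and A. Gupta, ``An elementary proof of a theorem of Johnson and Lindenstrauss,'' \emph{Random Structures Algorithms}, 2003.
\bibitem{GJ} P. Goldberg and M. Jerrum, ``Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers,'' \emph{Machine Learning}, 1995.
\bibitem{AST} M. Anthony and J. Shawe-Taylor, ``A result of Vapnik with applications,'' \emph{Discrete Appl. Math.}, 1993.
\end{thebibliography}

\end{document}
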